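\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp Lower Bounds for the Sensitivity Analysis of Value at Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately $\VaR_\alpha(L+S)-\VaR_\alpha(L)$ can be predicted, as $\alpha\uparrow1$, from the law of a loss $L\ge0$ and $n$ numbers describing an independent loss $S\ge0$. The loss $S$ ranges over all laws stochastically dominated by a regularly varying envelope with tail index $\gamma$. The loss $L$ is unbounded, and its tail is subject only to an upper bound with index $\beta\in(0,\gamma)$ and the same slowly varying factor. The $n$ numbers are arbitrary, except that they do not depend on $\alpha$ and vary continuously under mixing. We prove that the error divided by $\VaR_\alpha(L)^{\max\{-n,\,\beta+1-\gamma\}}$ has a worst-case upper limit no smaller than an explicit constant. When the tail of $L$ is smoothly varying and equivalent to its bound, the moments of $S$ attain this constant. Thus the threshold $\gamma=\beta+1$ of Kato (2017) is the first in a sequence of thresholds $\gamma=\beta+n+1$. We also give a sharp lower bound, along levels tending to one, for the error of the expected loss approximation. It holds for every unbounded $L$ and every independent non-constant $S$ with finite mean.
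\end{abstract}

\section{Introduction}

Let $L$ be the loss of a bank under its present risk profile, and let $S$ be an independent loss from a new factor. If capital is measured by value at risk (VaR), the new factor costs
\[
\Delta_\alpha(S)=\VaR_\alpha(L+S)-x_\alpha,\qquad x_\alpha=\VaR_\alpha(L).
\]
In operational risk management, $\alpha$ is close to one. The law of $L$ comes from an internal model, while $S$ is often described by only a few figures, such as its expected loss (EL) or the probabilities of some scenarios. This paper asks how much such figures can say about $\Delta_\alpha(S)$.

Kato (2017) considers regularly varying $L$ and $S$ with tail indices $\beta<\gamma$, where $L$ has an eventually positive and non-increasing density. He shows that, as $\alpha\to1$,
\begin{equation}\label{eq:kato}
\Delta_\alpha(S)\to\E[S]\quad(\gamma>\beta+1),\qquad
\Delta_\alpha(S)\sim\frac k\beta\,x_\alpha^{\beta+1-\gamma}\quad(\gamma<\beta+1).
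\end{equation}
The second relation assumes that $x^{\gamma-\beta}P(S>x)/P(L>x)\to k>0$. So one number, the EL, suffices when $S$ is thin-tailed enough. One might hope to improve on this with a better number than the EL, with more numbers, or with a risk profile $L$ that absorbs new losses especially well.

Our main result, Theorem \ref{th:main}, gives the exact limit of these three improvements taken together. Let $S$ range over the laws dominated by an envelope with tail index $\gamma$, and let the tail of $L$ obey a corresponding upper bound with index $\beta<\gamma$. Consider any rule that uses $n$ numbers about $S$, chosen independently of $\alpha$ and continuous under mixing. Its error, normalized by $x_\alpha^{\max\{-n,\beta+1-\gamma\}}$, has a worst-case upper limit no smaller than an explicit constant. No density, monotonicity or regular variation is required of $L$. Smooth power tails and the moments of $S$ attain the constant.

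For the EL approximation itself, we need no tail assumption. Theorem \ref{th:EL} shows that every unbounded $L$ and every non-constant $S$ with finite mean satisfy
\[
\limsup_{\alpha\to1}\,x_\alpha\bigl(\Delta_\alpha(S)-\E[S]\bigr)\ \ge\ \frac{1+\beta^*}{2}\Var(S),
\]
where $\beta^*\in[0,\infty]$ equals the tail index of $L$ whenever $L$ is regularly varying.

Earlier work on accuracy proceeds by expansions under regularity assumptions. Omey and Willekens (1987) and Barbe and McCormick (2009) expand convolution tails in terms of moments. Degen et al.\ (2010) and Hern\'andez et al.\ (2014) expand quantiles of sums. The variance correction appears in Gouri\'eroux et al.\ (2000) and, as the granularity adjustment, in Martin and Wilde (2002). Chen et al.\ (2026) allow heterogeneous tails in the first-order theory. Our upper bounds follow this line of work. The lower bounds cannot be read off from an expansion, because the expansion fails for general $L$, even under Kato's assumptions (Proposition \ref{pr:polygon}).

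Among lower bounds, Foss and Korshunov (2007) treat convolution tails without regularity, at first order. Cristi et al.\ (2026) show that the moments of a distribution do not control its own quantiles at a fixed level. The closest relatives of Theorem \ref{th:EL} concern Markov chains with asymptotically zero drift (see Remark \ref{rem:markov}). We know of no earlier counterpart of Theorem \ref{th:main}. Its proof borrows the use of the Borsuk--Ulam theorem against continuous encodings from DeVore et al.\ (1989), and its choice of scales from the theory of P\'olya peaks (Drasin and Shea (1972)).

In the worst-case setting of Theorem \ref{th:main}, and for a smooth power tail of $L$, there are two financial implications.
\begin{itemize}
\item[(a)] If only one number about a new loss factor is reported and $\gamma>1$, the EL is an optimal choice, even in the constant.
\item[(b)] Each further moment gains one power of $x_\alpha$, until the error reaches the order $x_\alpha^{\beta+1-\gamma}$. No finite list of numbers improves on that order.
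\end{itemize}

Section \ref{sec:model} sets up the model, and Section \ref{sec:basic} gives the expansion for smooth tails. Section \ref{sec:main} states the lower bounds. Section \ref{sec:ex} gives examples, and Section \ref{sec:concl} concludes. The proofs are in the Appendix.

\section{Notation and Model Settings}\label{sec:model}

For a random variable $X$, write $F_X$ for its distribution function, $\bar F_X=1-F_X$, and $\VaR_\alpha(X)=\inf\{x;F_X(x)\ge\alpha\}$. We write $X\in\mathcal R_{-\gamma}$ if $\bar F_X(tx)/\bar F_X(x)\to t^{-\gamma}$ as $x\to\infty$ for each $t>0$.

Throughout, $L$ is non-negative and unbounded, so $x_\alpha\to\infty$ as $\alpha\to1$. Additional losses are non-negative and independent of $L$, and we identify them with their laws.

Fix $0<\beta<\gamma$, $k>0$ and a non-negative \emph{envelope} $W\in\mathcal R_{-\gamma}$. Put
\[
\G=\{S\ ;\ \bar F_S\le\bar F_W\},\qquad H(x)=k^{-1}x^{\gamma-\beta}\bar F_W(x).
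\]
The set $\G$ is closed under mixing, and $H$ is regularly varying with index $-\beta$. We use two conditions on $L$.
\begin{description}
\item[{[B1]}] $\limsup_{x\to\infty}\bar F_L(x)/H(x)\le1$.
\item[{[B2]}] $\bar F_L\sim H$, the function $\bar F_L$ is $C^\infty$ near infinity, and for each $j\ge1$,
\[
x^j\bar F_L^{(j)}(x)/\bar F_L(x)\to(-1)^j\beta(\beta+1)\cdots(\beta+j-1).
\]
\end{description}
Condition [B1] is a one-sided version of Kato's tail condition, and is used for lower bounds. Condition [B2] is used only to show that they are attained. It holds, with the appropriate $k$, when $L$ and $W$ have generalized Pareto distributions (GPD). For every $W$, $\beta$ and $k$, some $L$ satisfies [B2], by the smooth variation theorem (Theorem 1.8.2 in Bingham et al.\ (1987)).

\begin{defn}
Let $n\ge0$ be an integer. An \emph{$n$-summary} is a map $\Theta:\G\to\mathbb R^n$ such that, for any laws $G_1,\dots,G_N\in\G$, the value $\Theta(\sum_ip_iG_i)$ is continuous in the probability vector $(p_i)$. A \emph{rule} is any family of functions $A_\alpha:\mathbb R^n\to\mathbb R$, $\alpha\in(0,1)$. Both may depend on the laws of $L$ and $W$.
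\end{defn}

The coordinates of a summary may be any expectations $\E[h(S)]$ that are finite on $\G$, such as moments of order less than $\gamma$ or scenario probabilities $P(S>l)$. They may also be any weakly continuous nonlinear functionals.

We define
\[
\theta=\max\{-n,\ \beta+1-\gamma\},\qquad c_n(\beta)=\frac{(\beta+1)\cdots(\beta+n)}{(n+1)!},
\]
with $c_0=1$. Note that $\theta<1$. Let $\bar n$ be the largest integer with $\bar n\le n$ and $\bar n<\gamma$. For $\gamma>n+1$, put
\[
D_n=\sup\bigl\{\E[S^{n+1}]-\E[(S')^{n+1}]\ ;\ S,S'\in\G,\ \E[S^j]=\E[(S')^j]\text{ for }j\le n\bigr\}.
\]
Then $0<D_n\le\E[W^{n+1}]$ and $D_0=\E[W]$. We distinguish three cases and define a constant $C_n$ in each:
\[
\begin{array}{lll}
\text{(i)}&\gamma>\beta+n+1:&C_n=c_n(\beta)D_n,\\[2pt]
\text{(ii)}&\gamma=\beta+n+1:&C_n=c_n(\beta)D_n+k/\beta,\\[2pt]
\text{(iii)}&\gamma<\beta+n+1:&C_n=k/\beta.
\end{array}
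\]
In cases (i) and (ii), we have $\theta=-n$ and $\bar n=n$. In case (iii), we have $\bar n<\gamma<\beta+\bar n+1$, so we can fix a number $s$ with
\begin{equation}\label{eq:s}
\max\{\bar n,\gamma-\beta\}<s<\min\{\bar n+1,\gamma\}.
\end{equation}

\section{Basic Results for Smooth Tails}\label{sec:basic}

We begin with the benchmark that the lower bounds will match. Assume [B2] and $n<\gamma$. For $S\in\G$, put
\[
\Pi_S(y)=\sum_{j=0}^n\frac{(-1)^j}{j!}\E[S^j]\,\bar F_L^{(j)}(y).
\]
For $\alpha$ near one, let $w_\alpha(S)$ be the largest solution of $\Pi_S(w)=1-\alpha$. It depends on $S$ only through the first $n$ moments. Set $M(S)=c_n(\beta)\E[S^{n+1}]$ in cases (i) and (ii), and $M(S)=0$ in case (iii). Set $K=0$ in case (i), and $K=k/\beta$ otherwise.

\begin{proposition}\label{pr:smooth}
Assume $\mathrm{[B2]}$ and $n<\gamma$. As $\alpha\to1$, uniformly in $S\in\G$,
\[
M(S)-o(1)\ \le\ x_\alpha^{-\theta}\bigl(\VaR_\alpha(L+S)-w_\alpha(S)\bigr)\ \le\ M(S)+K+o(1).
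\]
For fixed $S$, the middle term tends to $M(S)$ if $S$ is bounded, and to $M(S)+K$ if $\bar F_S\sim\bar F_W$.
\end{proposition}

This is a quantile form of expansions of the Barbe--McCormick type, and we claim no novelty for it. We include a proof because we need the uniformity in $S$.

Suppose that $S\in\mathcal R_{-\gamma}$ with $\gamma>1$, and that [B2] holds for $W=S$. Apply the proposition with $n=1$ to $S$ and to the constant $\E[S]$, using the envelope $\max\{S,\E[S]\}$. This gives
\begin{equation}\label{eq:second}
\Delta_\alpha(S)=\E[S]+\frac{(\beta+1)\Var(S)}{2x_\alpha}+\frac k\beta x_\alpha^{\beta+1-\gamma}+o\bigl(x_\alpha^{\max\{-1,\beta+1-\gamma\}}\bigr),
\end{equation}
where the variance term is omitted if $\gamma<\beta+2$.

\begin{remark}
Theorem 1(ii) of Kato (2017) states the second relation in \eqref{eq:kato} also for $\gamma=\beta+1$. By \eqref{eq:second}, the limit for GPD losses in that case is $\E[S]+k/\beta$, so the boundary case needs the extra term $\E[S]$.
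\end{remark}

\section{Main Results}\label{sec:main}

\begin{theorem}\label{th:main}
Let $n\ge0$.
\begin{itemize}
\item[\rm(a)] Assume $\mathrm{[B1]}$. For every $n$-summary $\Theta$ and every rule $(A_\alpha)$,
\begin{equation}\label{eq:main}
\sup_{S\in\G}\ \limsup_{\alpha\to1}\ x_\alpha^{-\theta}\,\bigl|\Delta_\alpha(S)-A_\alpha(\Theta(S))\bigr|\ \ge\ \frac{C_n}2 .
\end{equation}
\item[\rm(b)] Assume $\mathrm{[B2]}$, and let $\Theta(S)=(\E[S],\dots,\E[S^{\bar n}],0,\dots,0)$. There is a rule such that
\[
\limsup_{\alpha\to1}\ \sup_{S\in\G}\ x_\alpha^{-\theta}\,\bigl|\Delta_\alpha(S)-A_\alpha(\Theta(S))\bigr|\ =\ \frac{C_n}2 .
\]
\end{itemize}
\end{theorem}

The lower bound uses losses $S$ that stay fixed as $\alpha\to1$, while the upper bound is uniform in $S$. So the order of the supremum and the upper limit does not affect the optimal constant.

For $n=0$, the constants $C_0$ in cases (i) and (iii) are those of \eqref{eq:kato} for $S=W$. For general $n$, the error in case (i) comes from the first moment that is not reported. In case (iii), it comes from the far tail of $S$, and reporting more numbers does not change it. At the threshold (ii), the two contributions add.

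\begin{remark}
Neither restriction on $\Theta$ can simply be dropped. Without continuity, one real number can encode the whole law of $S$. If $\Theta$ could depend on $\alpha$, it could equal $\Delta_\alpha(S)$.

The class $\G$ also matters. It contains losses that are not regularly varying, and our proof uses them. This is why case (iii) does not conflict with the second formula in \eqref{eq:kato}, which presupposes that the tail ratio of $S$ and $L$ has a limit.
\end{remark}

Theorem \ref{th:main} concerns the worst case over $S$. For the EL approximation, we can treat each $S$ separately. Define the Karamata-type index
\[
\beta^*=\sup_{\lambda>1}\ \limsup_{x\to\infty}\ \frac{\log\bigl(\bar F_L(x)/\bar F_L(\lambda x)\bigr)}{\log\lambda}\ \in[0,\infty].
\]
If $L\in\mathcal R_{-\beta}$, then $\beta^*=\beta$.

\begin{theorem}\label{th:EL}\
\begin{itemize}
\item[\rm(a)] For every unbounded $L$ and every $S$ with $\E[S]<\infty$ and $\Var(S)\in(0,\infty]$,
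\[
\limsup_{\alpha\to1}\,x_\alpha\bigl(\Delta_\alpha(S)-\E[S]\bigr)\ \ge\ \frac{1+\beta^*}2\Var(S).
\]
\item[\rm(b)] Let $S\in\mathcal R_{-\gamma}$ with $\max\{1,\beta\}<\gamma\le\beta+2$, and assume $\mathrm{[B1]}$ for $W=S$. Then
\[
\limsup_{\alpha\to1}\,x_\alpha^{\gamma-\beta-1}\bigl(\Delta_\alpha(S)-\E[S]\bigr)\ \ge\
\begin{cases}
k/\beta,&\gamma<\beta+2,\\
k/\beta+(\beta+1)\Var(S)/2,&\gamma=\beta+2.
\end{cases}
\]
\end{itemize}
\end{theorem}

Under [B2] for $W=S$, relation \eqref{eq:second} gives equality in (b), and also in (a) when $\gamma>\beta+2$. The bounds have a sign. Whatever the risk profile, the EL understates the additional capital at levels arbitrarily close to one, and its error is never $o(1/x_\alpha)$. An error of order $O(1/x_\alpha)$ is possible only if $\Var(S)$ and $\beta^*$ are both finite.

\begin{remark}\label{rem:markov}
If $F_{L+S}$ is continuous, the law of $L$ is stationary for the Markov chain $X\mapsto F_L^{-1}(F_{L+S}(X+S))$. Its drift is roughly $\E[S]-\Delta_\alpha(S)$. Chains with drift of order $-1/x$ go back to Lamperti (1963). Under conditions on the jumps, Korshunov (2011) determines which stationary moments are finite, and Denisov et al.\ (2012) find the stationary tail. The constant in Theorem \ref{th:EL}(a) corresponds to theirs, and our proof uses their method of test functions. Likewise, the case $\gamma=\beta+1$ of (b) corresponds to the asymptotics of Veraverbeke (1977) for the maximum of a random walk. We regard Theorem \ref{th:main} as the main contribution.
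\end{remark}

\section{Examples}\label{sec:ex}

\subsection{The case of a Pareto envelope}

Let $\bar F_W(x)=\min\{1,x^{-\gamma}\}$ with $\gamma>\beta+2$, and let $n=1$. Put $b=\frac12\bigl(\frac{2\gamma}{\gamma-1}\bigr)^{1/\gamma}\in(\frac12,1)$. If $S,S'\in\G$ have equal means, then
\[
\E[S^2]-\E[(S')^2]=\E[S^2-2bS]-\E[(S')^2-2bS']\le\E[(W^2-2bW)_+]+b^2 .
\]
Equality holds for $S=W1_{\{W>2b\}}$ and $S'=b$, which both have mean $b$. This gives $D_1=\gamma b^2/(\gamma-2)$. Hence, for every unbounded $L$ with $\bar F_L(x)=O(x^{-\beta})$, every $1$-summary and every rule,
\[
\sup_{S\in\G}\limsup_{\alpha\to1}x_\alpha\bigl|\Delta_\alpha(S)-A_\alpha(\Theta(S))\bigr|\ \ge\ \frac{(\beta+1)\gamma}{16(\gamma-2)}\Bigl(\frac{2\gamma}{\gamma-1}\Bigr)^{2/\gamma}.
\]
Equality is attained with $\Theta(S)=\E[S]$ when $L$ is GPD with tail index $\beta$.

\subsection{The case of a polygonal tail}

The next example satisfies Kato's assumptions. It shows that they imply no rate of convergence at all, and that the upper limit in Theorem \ref{th:EL}(a) cannot be replaced by a lower limit.

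\begin{proposition}\label{pr:polygon}
Let $\bar F_S(x)\sim kx^{-\gamma}$ with $\gamma>\beta+2$, and let $\omega$ be a positive function with $\omega(x)\to0$ as $x\to\infty$. There is an $L$ with a positive non-increasing density and $\bar F_L(x)\sim x^{-\beta}$ such that
\[
\limsup_{\alpha\to1}\frac{\Delta_\alpha(S)-\E[S]}{\omega(x_\alpha)}=\infty,\qquad
\liminf_{\alpha\to1}\,x_\alpha\bigl|\Delta_\alpha(S)-\E[S]\bigr|=0 .
\]
\end{proposition}

\section{Concluding Remarks}\label{sec:concl}

For independent losses under a regularly varying envelope, we have found the best worst-case accuracy that an $n$-summary can give for the change in VaR. Among the risk profiles satisfying [B1], the smooth ones are the most favorable, and for them moments are an optimal summary. An irregular profile can do better at some confidence levels, but not at all high levels.

Our results are asymptotic and give no bound at a prescribed level such as $\alpha=0.999$. We have not treated dependent losses, and Theorem \ref{th:main} does not cover $\gamma\le\beta$.

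\appendix
\section{Appendix}

\subsection{Auxiliary lemmas}

In this subsection we assume [B1]. Since $\bar F_L$ cannot be expanded, we average over confidence levels and pass to a scaling limit of the law of $L$. Fix $p\in(0,\beta)$ in case (i), and put $p=\beta$ otherwise.

\begin{lemma}\label{le:scale}
There are increasing $T_i>0$ with $T_{i+1}/T_i\to\infty$, numbers $V_i>0$ and $\kappa\ge0$, and a Radon measure $\nu$ on $(0,\infty)$ with the following properties. Put $\nu_i=P(L/T_i\in\cdot\,)/V_i$ and $b_i=T_i^{\theta-1}V_i$. Then
\[
\nu_i\to\nu\ \text{vaguely},\qquad\sup_i\nu_i((t,\infty))<\infty\ \ (t>0),\qquad\bar F_W(T_i)/b_i\to\kappa .
\]
In case {\rm(i)}, $\nu((t,\infty))\le2t^{-p}$ for $t\ge1$, and $\kappa+\nu([1,\infty))\ge1$. In cases {\rm(ii)} and {\rm(iii)}, $\nu((t,\infty))\le t^{-\beta}$ for $t>0$, and $\kappa=k$.
\end{lemma}

\begin{proof}
In cases (ii) and (iii), take any $T_i\to\infty$ and $V_i=H(T_i)$. Then $\bar F_W(T_i)=kb_i$, and $\limsup_i\nu_i((t,\infty))\le t^{-\beta}$ by [B1]. A subsequence has all the required properties.

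In case (i), put $V(T)=\bar F_L(T)+T^{n+1}\bar F_W(T)$ and $w(t)=\min\{t^p,t^\gamma\}$. The function $V$ is locally bounded, $T^pV(T)\to0$, and $T^\gamma V(T)\to\infty$. Choose $T_i\ge1$ with
\[
V(T_i)\,w(T_i/i)\ \ge\ \tfrac12\sup_{T\ge1}V(T)\,w(T/i),
\]
and let $V_i=V(T_i)$. Then $T_i^\gamma V_i\ge i^\gamma V(i)/2\to\infty$, so $T_i\to\infty$. Since $w(tu)\ge w(t)w(u)$, we have
\[
\nu_i((t,\infty))\le V(tT_i)/V_i\le2/w(t)\qquad\text{whenever }tT_i\ge1 .
\]
Also, $\nu_i((1,\infty))+\bar F_W(T_i)/b_i=1$. Pass to a sufficiently sparse subsequence along which $\nu_i$ and $\bar F_W(T_i)/b_i$ converge. Then $\nu([1,R])\ge1-\kappa-2R^{-p}$ for every $R>1$, and the assertions follow.
\end{proof}

A \emph{test function} is a non-negative $\psi\in C^n(\mathbb R)$ whose support lies in some $[a,a']\subset(0,\infty)$. Put $\phi(t)=\int_0^t\psi(u)du$. For $S,S'\in\G$, define
\[
I_i(\psi)=\E[\phi((L+S)/T_i)]-\E[\phi((L+S')/T_i)].
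\]
This is linear in the difference of the two laws. We estimate it first through quantiles, and then through moments and tails.

\begin{lemma}\label{le:quantile}
Let $S,S'\in\G$ and $c>0$. If $\Delta_\alpha(S)-\Delta_\alpha(S')\le cx_\alpha^\theta$ for all $\alpha$ near one, then every test function satisfies
\begin{equation}\label{eq:upper}
\limsup_{i\to\infty}I_i(\psi)/b_i\le c\int t^\theta\psi(t)\,\nu(dt).
\end{equation}
\end{lemma}

\begin{proof}
Let the assumption hold for $\alpha\ge\alpha_0$, where $x_{\alpha_0}\ge1$. Write $T=T_i$ and $z_\alpha=\VaR_\alpha(L+S')\ge x_\alpha$. Express both expectations in $I_i$ as integrals over $\alpha$. For large $T$, the levels below $\alpha_0$ contribute nothing. Since $\phi$ is non-decreasing,
\[
I_i(\psi)\le\int_{\alpha_0}^1h(\alpha)d\alpha,\qquad
h(\alpha)=\phi\Bigl(\frac{z_\alpha+cx_\alpha^\theta}T\Bigr)-\phi\Bigl(\frac{z_\alpha}T\Bigr).
\]
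We have $h(\alpha)=0$ if $x_\alpha>a'T$. On the remaining levels, $1\le x_\alpha\le a'T$. As $\theta<1$, both $x_\alpha^\theta/T$ and $h(\alpha)$ tend to zero uniformly there.

Fix $\eps\in(0,a/3)$. Call $\alpha$ bad if $x_\alpha\le a'T$ and $z_\alpha>x_\alpha+2\eps T$. For a bad level, the integer $j=\lceil x_\alpha/(\eps T)\rceil\le a'/\eps+1$ satisfies
\[
F_{L+S'}((j+1)\eps T)<\alpha\le F_L(j\eps T).
\]
For each $j$, this interval has length at most $P(S'>\eps T)\le\bar F_W(\eps T)$. So the bad levels have measure $O(\bar F_W(T))=O(b_i)$, and they contribute $o(b_i)$.

On the other levels, for large $T$, we have $h(\alpha)\le cT^{-1}x_\alpha^\theta\psi_\eps(x_\alpha/T)$, where $\psi_\eps(t)=\max_{|u-t|\le3\eps}\psi(u)$. They contribute at most $cb_i\int t^\theta\psi_\eps\,d\nu_i$. The function $\psi_\eps$ is continuous with compact support in $(0,\infty)$. Let $i\to\infty$ and then $\eps\to0$.
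\end{proof}

We call the pair $(S,S')$ \emph{separated} if, along some subsequence of $(T_i)$,
\[
\frac{\bar F_S(tT_i)-\bar F_{S'}(tT_i)}{\bar F_W(T_i)}\to t^{-\gamma}\qquad\text{for all }t>0 .
\]
This holds, for instance, if $\bar F_S\sim\bar F_W$ and $S'$ is bounded. Write $\delta_j=\E[S^j]-\E[(S')^j]$ for $j<\gamma$.

\begin{lemma}\label{le:expand}
Let $S,S'\in\G$ and $0\le j\le\bar n$, and suppose that $\delta_l=0$ for $l\le j$. For every test function, $I_i(\psi)=I_i^1+I_i^2$, where the following hold.
\begin{itemize}
\item[\rm(a)] $I_i^1=O(b_i)$. If the pair is separated, then $I_i^1/b_i\to\kappa\int\psi(t)t^{-\gamma}dt$ along the corresponding subsequence.
\item[\rm(b)] In cases {\rm(i)} and {\rm(ii)}, $\displaystyle\frac{T_i^{j+1}I_i^2}{V_i}\to\frac{\delta_{j+1}}{(j+1)!}\int\psi^{(j)}d\nu$.
\item[\rm(c)] In case {\rm(iii)} with $j=\bar n$, $I_i^2=o(b_i)$.
\end{itemize}
\end{lemma}

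\begin{proof}
Write $T=T_i$ and $g_T(t)=\E[\phi(t+S/T)]-\E[\phi(t+S'/T)]$, so that $I_i(\psi)=\E[g_T(L/T)]$. Let $I_i^1$ and $I_i^2$ be the contributions of $\{L\le aT/2\}$ and $\{L>aT/2\}$.

For $0\le x\le aT/2$,
\[
g_T(x/T)=\int_{a/2}^{a'}\psi(t+x/T)\bigl(\bar F_S(tT)-\bar F_{S'}(tT)\bigr)dt .
\]
The integrand is bounded in absolute value by $\|\psi\|_\infty\bar F_W(aT/2)=O(\bar F_W(T))$. Dominated convergence in $t$ and in $L$ gives (a).

Let $r(t,h)=\phi(t+h)-\sum_{l=0}^j\phi^{(l)}(t)h^l/l!$. As the moments agree up to order $j$,
\[
g_T(t)=\E[r(t,S/T)]-\E[r(t,S'/T)].
\]
The functions $\phi,\dots,\phi^{(j+1)}$ are bounded and uniformly continuous. Hence $|r(t,h)|\le C\min\{h^j,h^{j+1}\}$ for $h>0$, and $r(t,h)/h^{j+1}\to\psi^{(j)}(t)/(j+1)!$ uniformly in $t$ as $h\to0$.

In cases (i) and (ii), $\E[W^{j+1}]<\infty$. Thus $T^{j+1}g_T\to\delta_{j+1}\psi^{(j)}/(j+1)!$ uniformly. Since $\bar F_L(aT/2)=O(V_i)$, this gives (b). In case (iii), with $s$ from \eqref{eq:s}, we have $|g_T|\le2CT^{-s}\E[W^s]$. Hence $I_i^2=O(T^{-s}V_i)=o(T^{\beta-\gamma}V_i)$, which is (c).
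\end{proof}

\begin{lemma}\label{le:extremal}
Let $(S,S')$ be a separated pair in $\G$ with $\delta_j=0$ for $j\le\bar n$. Suppose that \eqref{eq:upper} holds for some $c>0$ and all test functions. Then $\nu\ne0$, and
\[
c\ \ge\ \begin{cases}
c_n(p)\,\delta_{n+1}&\text{in case {\rm(i)}},\\
c_n(\beta)\,\delta_{n+1}+k/\beta&\text{in case {\rm(ii)}},\\
k/\beta&\text{in case {\rm(iii)}}.
\end{cases}
\]
\end{lemma}

\begin{proof}
By Lemma \ref{le:expand}, every test function satisfies
\begin{equation}\label{eq:limit}
\kappa\int\psi(t)t^{-\gamma}dt+\frac{\delta_{n+1}}{(n+1)!}\int\psi^{(n)}d\nu\ \le\ c\int t^\theta\psi\,d\nu ,
\end{equation}
where the second term is absent in case (iii). If $\nu=0$, this forces $\kappa=0$, contrary to Lemma \ref{le:scale}.

In case (iii), let $\psi$ increase to $t^{-\theta}1_{\{t>1\}}$. As $\theta+\gamma=\beta+1$, we get $k/\beta\le c\,\nu((1,\infty))\le c$.

In the other cases, fix $q\in(0,p)$ and $a>0$. Take $\psi(t)=(t-a)_+^{q+n}\chi(t/R)$, where $\chi$ is smooth and non-increasing, with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. Then $|\psi^{(n)}|+t^{-n}\psi\le Ct^q1_{\{t>a\}}$ uniformly in $R\ge1$, and this bound is $\nu$-integrable. Let $R\to\infty$ in \eqref{eq:limit} and use $(t-a)_+\le t$. We obtain
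\begin{equation}\label{eq:power}
\kappa\int_a^\infty(t-a)^{q+n}t^{-\gamma}dt\ \le\ \bigl(c-c_n(q)\delta_{n+1}\bigr)\int(t-a)_+^q\,\nu(dt).
\end{equation}
In case (i), choose $a$ so small that the last integral is positive. Then $c\ge c_n(q)\delta_{n+1}$, and we let $q\uparrow p$.

In case (ii), take $a=1$. The left-hand side of \eqref{eq:power} equals
$k\,\Gamma(q+n+1)\Gamma(\beta-q)/\Gamma(\beta+n+1)>0$, while
\[
\int(t-1)_+^q\,\nu(dt)\le\int_1^\infty q(t-1)^{q-1}t^{-\beta}dt=\frac{\Gamma(q+1)\Gamma(\beta-q)}{\Gamma(\beta)} .
\]
Therefore
\[
c-c_n(q)\delta_{n+1}\ \ge\ k\,\frac{\Gamma(q+n+1)\,\Gamma(\beta)}{\Gamma(\beta+n+1)\,\Gamma(q+1)} ,
\]
and the right-hand side tends to $k/\beta$ as $q\uparrow\beta$.
\end{proof}

We also need laws whose moments can be adjusted freely. Let $n\ge1$ and $U=(0,\bar F_W(n)/n)^n$. For $v$ in the closure of $U$, let $Q_v$ put mass $v_j$ at the point $j$, for $1\le j\le n$, and its remaining mass at $0$. Then $Q_v\in\G$. The first $n$ moments of $Q_v$ are an invertible linear function of $v$, by the Vandermonde determinant.

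\begin{lemma}\label{le:pair}
In cases {\rm(i)} and {\rm(ii)}, there are separated pairs in $\G$ with $\delta_j=0$ for $j\le n$ and with $\delta_{n+1}$ arbitrarily close to $D_n$.
\end{lemma}

\begin{proof}
For $n=0$, take $(W,0)$. Let $n\ge1$. Take $S,S'\in\G$ with equal first $n$ moments and with $d=\E[S^{n+1}]-\E[(S')^{n+1}]$ close to $D_n$. Fix $v\in U$ and $\eps\in(0,1)$, and let $G=(1-\eps)F_S+\eps Q_v$.

Let $G_R$ be the law with tail $\max\{\bar G(x),\bar F_W(x\vee R)\}$, $x\ge0$. It lies in $\G$, and its tail equals $\bar F_W$ on $[R,\infty)$. As $R\to\infty$, the first $n+1$ moments of $G_R$ and of $S'\wedge R$ converge to those of $G$ and of $S'$. Hence there are $v(R)\to v$ such that, for large $R$, the bounded law
\[
G_R'=(1-\eps)F_{S'\wedge R}+\eps Q_{v(R)}\in\G
\]
has the same first $n$ moments as $G_R$. The pair $(G_R,G_R')$ is separated, and its $\delta_{n+1}$ tends to $(1-\eps)d$.
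\end{proof}

\subsection{Proofs}

We use two classical theorems (Corollary 2B.7 and Theorem 2B.3 in Hatcher (2002)). The Borsuk--Ulam theorem states that a continuous map from the $d$-sphere to $\mathbb R^d$ takes the same value at some two antipodal points. Invariance of domain states that a continuous injection from an open subset of $\mathbb R^n$ into $\mathbb R^n$ has open image.

\begin{proof}[Proof of Theorem \ref{th:main}(a)]
We may assume that the left-hand side of \eqref{eq:main} is finite. Let $c$ be any number larger than twice its value. It suffices to show that $c\ge C_n$. If $\Theta(S)=\Theta(S')$, then $|\Delta_\alpha(S)-\Delta_\alpha(S')|\le cx_\alpha^\theta$ for $\alpha$ near one. So, by Lemma \ref{le:quantile}, every pair with equal summaries satisfies \eqref{eq:upper}, in both orders.

\smallskip
\emph{Step 1: some separated pair has equal summaries.}
Put $T_0=0$ and $B_i=(\sqrt{T_{i-1}T_i},\sqrt{T_iT_{i+1}}\,]$ for $i\ge1$. These intervals partition $(0,\infty)$. Let $N=2n+1$, and extend each $u\in[-1,1]^N$ to an $N$-periodic sequence $(u_i)$. Define $S_u$ by thinning $W$: given $W\in B_i$, let $S_u=W$ with probability $(1+u_i)/2$, and in all other cases let $S_u=0$. Then $S_u\in\G$.

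The law of $S_u$ is affine in $u$. It is therefore a mixture of the laws at the vertices of the cube, with weights continuous in $u$. Thus
\[
u\mapsto\bigl(\Theta(S_u),\E[S_u],\dots,\E[S_u^{\bar n}]\bigr)\in\mathbb R^{n+\bar n}\subset\mathbb R^{2n}
\]
is continuous. Radial projection identifies the boundary of the cube with the $2n$-sphere. By the Borsuk--Ulam theorem, the map takes the same value at some boundary points $u$ and $-u$. After exchanging them if necessary, $u_l=1$ for some $l$.

For fixed $t>0$ and large $i$, we have $tT_i\in B_i$, and
\[
\bar F_{S_{\pm u}}(tT_i)=\frac{1\pm u_i}2\,\bar F_W(tT_i)+O\bigl(\bar F_W(\sqrt{T_iT_{i+1}})\bigr).
\]
The last term is $o(\bar F_W(T_i))$. So $(S_u,S_{-u})$ is separated along $i\equiv l\pmod N$, and Lemma \ref{le:extremal} applies. This settles case (iii). In cases (i) and (ii), which we assume from now on, it shows that $\nu\ne0$.

\smallskip
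\emph{Step 2: equal summaries imply equal first $n$ moments.}
Let $\Theta(S)=\Theta(S')$. Suppose that $j<n$, that $\delta_l=0$ for $l\le j$, and that $\delta_{j+1}\ne0$. By \eqref{eq:upper} in both orders and Lemma \ref{le:expand}(a), we have $I_i^2=O(b_i)=O(T_i^{-n-1}V_i)$. Lemma \ref{le:expand}(b) then gives $\int\psi^{(j)}d\nu=0$ for all test functions.

Every smooth function with compact support in $(0,\infty)$ is a difference of two test functions. So the $j$th distributional derivative of $\nu$ vanishes, and $\nu$ has a polynomial density. Since $\nu((1,\infty))<\infty$, it follows that $\nu=0$. This contradicts Step 1.

\smallskip
\emph{Step 3: every pair with equal first $n$ moments satisfies \eqref{eq:upper}.}
For $n=0$ all summaries are equal, so let $n\ge1$. Let $G,G'\in\G$ have equal first $n$ moments, and fix $\eps\in(0,1)$. The function
\[
h_t(v)=\Theta\bigl((1-\eps)\{(1-t)G+tG'\}+\eps Q_v\bigr),\qquad(t,v)\in[0,1]\times U,
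\]
is continuous. The first $n$ moments of this mixture do not depend on $t$, and they determine $v$. By Step 2,
\begin{equation}\label{eq:inj}
h_t(v)=h_{t'}(v')\ \Longrightarrow\ v=v'.
\end{equation}
In particular, $h_t$ is injective, so $h_t(U)$ is open by invariance of domain. Fix $v$ and $t$. For $t'$ near $t$, we have $h_{t'}(v)\in h_t(U)$, and then $h_{t'}(v)=h_t(v)$ by \eqref{eq:inj}. Hence $t\mapsto h_t(v)$ is locally constant, and $h_0(v)=h_1(v)$.

Thus $(1-\eps)G+\eps Q_v$ and $(1-\eps)G'+\eps Q_v$ have equal summaries and satisfy \eqref{eq:upper}. Their $I_i(\psi)$ is $1-\eps$ times that of $(G,G')$. Letting $\eps\to0$ proves the claim.

\smallskip
\emph{Step 4: conclusion.}
By Step 3, Lemma \ref{le:extremal} applies to the pairs of Lemma \ref{le:pair}. In case (ii), this gives $c\ge C_n$. In case (i), it gives $c\ge c_n(p)D_n$, and $p\in(0,\beta)$ was arbitrary.
\end{proof}

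\begin{proof}[Proof of Proposition \ref{pr:smooth}]
Put $f=-\bar F_L'$. All estimates below are uniform in $S\in\G$. By [B2], as $y\to\infty$,
\begin{equation}\label{eq:rates}
\bar F_W(y)=(K+o(1))y^\theta f(y),\qquad
\frac{(-1)^{n+1}\bar F_L^{(n+1)}(y)}{(n+1)!}\sim c_n(\beta)y^{-n}f(y).
\end{equation}
Write $\bar F_{L+S}(y)=\E[\bar F_L(y-S);S\le y/2]+\tau_S(y)$, where $\tau_S(y)=P(L+S>y,\ S>y/2)$. This event is increasing in $S$. So, for $\eps\in(0,1/2)$,
\[
\bar F_S(y)\le\tau_S(y)\le\tau_W(y)\le\bar F_W((1-\eps)y)+\bar F_W(y/2)\bar F_L(\eps y).
\]
Hence $0\le\tau_S\le(1+o(1))\bar F_W$. For fixed $S$, we also have $\tau_S\sim\bar F_W$ if $\bar F_S\sim\bar F_W$, and $\tau_S=0$ eventually if $S$ is bounded.

On $\{S\le y/2\}$, expand $\bar F_L(y-S)$ at $y$ to order $n$. By Karamata's theorem, $\E[S^j;S>y/2]\le\E[W^j;W>y/2]=O(y^j\bar F_W(y))$ for $j\le n$. So the polynomial part has expectation $\Pi_S(y)+O(\bar F_L(y)\bar F_W(y))$.

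The remainder is $(-S)^{n+1}\bar F_L^{(n+1)}(\xi)/(n+1)!$ for some $\xi\in[y-S,y]\subset[y/2,y]$. In cases (i) and (ii), the variables $S^{n+1}$, $S\in\G$, are uniformly integrable. By \eqref{eq:rates}, the expected remainder is then $(M(S)+o(1))y^\theta f(y)$. In case (iii), it is $O(y^{-s}\bar F_L(y)\E[W^s])=o(y^\theta f(y))$, with $s$ from \eqref{eq:s}. Thus
\[
\bar F_{L+S}(y)=\Pi_S(y)+(M(S)+o(1))y^\theta f(y)+\tau_S(y).
\]

By [B2], $\Pi_S\sim\bar F_L$ and $-\Pi_S'\sim f$. So $w_\alpha(S)$ exists for $\alpha$ near one, and $w_\alpha(S)\sim x_\alpha$. For bounded $h$ and $y=w_\alpha(S)+hx_\alpha^\theta$, we have $y\sim x_\alpha$ and
\[
\bar F_{L+S}(y)-(1-\alpha)=(M(S)-h+o(1))y^\theta f(y)+\tau_S(y).
\]
For any $\eps>0$, this is eventually positive at $h=M(S)-\eps$ and negative at $h=M(S)+K+\eps$. This proves the two-sided bound. The two limits follow in the same way from the sharper estimates of $\tau_S$.
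\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(b)]
Replacing $n$ by $\bar n$ changes neither $\theta$ nor $C_n$, so we apply Proposition \ref{pr:smooth} with $\bar n$. As $S$ ranges over the members of $\G$ with given first $\bar n$ moments, the values $\Delta_\alpha(S)$ lie in an interval of length at most $(C_n+o(1))x_\alpha^\theta$, uniformly in those moments. Let $A_\alpha$ be the midpoint of this interval. This gives the upper bound, and part (a) gives equality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:EL}]
For (b), take $n=1$ and the envelope $\max\{S,\E[S]\}$, for which [B1] still holds. The pair $(S,\E[S])$ is separated and has $\delta_1=0$. If $\gamma=\beta+2$, then $\delta_2=\Var(S)$. Lemmas \ref{le:quantile} and \ref{le:extremal} apply to every $c>0$ that exceeds the upper limit in question, and (b) follows.

For (a), put $Z=S-\E[S]$. Suppose that $c>0$ and
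\begin{equation}\label{eq:hyp}
\VaR_\alpha(L+Z)\le x_\alpha+c/x_\alpha\qquad(\alpha\ge\alpha_0),
\end{equation}
where $x_{\alpha_0}\ge1$. Let $Y=\E[Z\mid S\wedge R]$. This variable is centered, $|Y|\le B$ for some $B$, and its variance $v$ tends to $\Var(S)$ as $R\to\infty$. It suffices to show that $c\ge(1+\beta^*)v/2$ whenever $v>0$.

Fix $\lambda>1$ and $r>2c/v$ with $r\ne1$. Put $\psi(t)=tg(t)$, where
\[
g(t)=\frac{(t\wedge\lambda)^{r-1}-1}{r-1}\quad(t>1),\qquad g(t)=0\quad(t\le1).
\]
Both $g$ and $\psi$ are non-negative, non-decreasing and Lipschitz, and
\begin{equation}\label{eq:ode}
\psi'(t)=rg(t)+1-\lambda^{r-1}1_{\{t>\lambda\}}\qquad(t>1,\ t\ne\lambda).
\end{equation}
For large $T$, define the convex function $\Phi(y)=T^2\int_0^{y/T}\psi(t)dt$, and put
\[
J^1(x)=\E[\Phi(x+Y)]-\Phi(x),\qquad J^2(x)=\{\Phi(x+c/x)-\Phi(x)\}1_{\{x\ge1\}}.
\]

We first show that $\E[J^1(L)]\le\E[J^2(L)]$. Let $\Phi_N(y)=\int_0^y(\Phi'\wedge N)$, which is convex and Lipschitz. By Jensen's inequality and \eqref{eq:hyp},
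\begin{align*}
\E[\Phi_N(L+Y)-\Phi_N(L)]&\le\E[\Phi_N(L+Z)-\Phi_N(L)]\\
&=\int_0^1\{\Phi_N(\VaR_\alpha(L+Z))-\Phi_N(x_\alpha)\}d\alpha\ \le\ \E[J^2(L)].
\end{align*}
Both sides of the equality equal $\int\Phi_N'\,(\bar F_{L+Z}-\bar F_L)dy$. Fubini's theorem applies here because $\int|\bar F_{L+Z}-\bar F_L|dy\le\E|Z|<\infty$. The levels below $\alpha_0$ contribute nothing for large $T$. Conditionally on $L$, the first expression lies in $[0,v\|\psi'\|_\infty/2]$. Bounded convergence as $N\to\infty$ gives the claim.

By Taylor's formula, uniformly in $x\ge0$,
\[
J^1(x)=\E\Bigl[Y^2\int_0^1(1-u)\,\psi'\Bigl(\frac{x+uY}T\Bigr)du\Bigr],\qquad J^2(x)=cg(x/T)+O(T^{-2}).
\]
We compare these in three ranges, for large $T$.
\begin{itemize}
\item If $x\le T-2c/T$, then $J^2(x)=0\le J^1(x)$.
\item If $T-2c/T<x\le T+B$, then $J^2(x)=O(1/T)$. Since $\psi'\ge1$ on $(1,\lambda)$, we have $J^1(x)\ge\E[Y_+^2]/2-o(1)$. So again $J^1(x)\ge J^2(x)$.
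\item If $x>T+B$, then \eqref{eq:ode} and $rv/2>c$ give
\[
J^1(x)-J^2(x)\ge\frac v2\bigl(1-\lambda^{r-1}1_{\{x>\lambda T-B\}}\bigr)-O(1/T).
\]
\end{itemize}
Taking expectations, we obtain
\[
(1-o(1))\,\bar F_L(T+B)\le\lambda^{r-1}\bar F_L(\lambda T-B),\qquad T\to\infty.
\]
Hence $\limsup_{x\to\infty}\bar F_L(x)/\bar F_L(\lambda'x)\le\lambda^{r-1}$ whenever $1<\lambda'<\lambda$. Letting $\lambda\downarrow\lambda'$ gives $\beta^*\le r-1$. Letting $r\downarrow2c/v$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:polygon}]
Put $t_0=0$ and $1+t_{j+1}=(1+\eps_j)(1+t_j)$, where
\[
\eps_j=\max\bigl\{1/\log(e+t_j),\ \sqrt{\omega(t_j)}\bigr\}.
\]
Then $t_j\to\infty$ and $\eps_j\to0$. Let $\bar F_L$ interpolate $(1+x)^{-\beta}$ linearly between the points $t_j$. It is convex and strictly decreasing on $[0,\infty)$, and $\bar F_L(x)\sim x^{-\beta}$. Put $Z=S-\E[S]$.

Let $f_-$ and $f_+$ be the values of the density just left and right of $t=t_j$. Then $f_-\sim f_+$, and
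\[
f_-\ge\beta(1+t)^{-\beta-1},\qquad f_+=\beta(1+t)^{-\beta-1}\Bigl(1-\frac{\beta+1}2\eps_j+O(\eps_j^2)\Bigr).
\]
So $f_--f_+\ge f_+\eps_j/2$ for large $j$. By convexity,
\[
\bar F_L(t+u)\ge\bar F_L(t)-f_+u+(f_--f_+)(-u)_+\qquad(u\ge-t).
\]
Put $d=\eps_j\E[Z_+]/4$ and $u=d-Z$, and take expectations on $\{Z\le t\}$. This gives
\[
P(L+Z>t+d)\ge\bar F_L(t)-f_+d+(f_--f_+)\E[(Z-d)_+]-O(f_+t^{1-\gamma}).
\]
The right-hand side exceeds $\bar F_L(t)$ for large $j$. So at $\alpha=F_L(t_j)$, we have $\Delta_\alpha(S)-\E[S]>d\ge\sqrt{\omega(x_\alpha)}\,\E[Z_+]/4$. This proves the first assertion.

Now let $x$ be the midpoint of $[t_j,t_{j+1}]$. The function $\bar F_L$ is affine within distance $\rho=(t_{j+1}-t_j)/2=x^{1-o(1)}$ of $x$, and $f_+\rho\le1$. Since $Z$ is centered and bounded below, uniformly in $|d|\le1$,
\[
P(L+Z>x+d)=\bar F_L(x)-f_+d+O\bigl(P(Z>\rho/2)+f_+\E[Z;Z>\rho/2]\bigr).
\]
The error term is $O(\rho^{-\gamma})$. So at $\alpha=F_L(x)$,
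\[
|\Delta_\alpha(S)-\E[S]|=O(\rho^{-\gamma}/f_+)\le x^{\beta+1-\gamma+o(1)}=o(1/x).\qedhere
\]
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Barbe, Ph.\ and W.\,P.\ McCormick (2009). Asymptotic expansions for infinite weighted convolutions of heavy tail distributions and applications. \emph{Mem.\ Amer.\ Math.\ Soc.} 197. arXiv:math/0412537.
\item Bingham, N.\,H., C.\,M.\ Goldie and J.\,L.\ Teugels (1987). \emph{Regular Variation}. Cambridge University Press.
\item Chen, Y., K.\,C.\ Cheung, H.\,K.\ Ling, Q.\ Tang and S.\,C.\,P.\ Yam (2026). Asymptotic diversification of Value-at-Risk with heterogeneous tails. arXiv:2611.41694.
\item Cristi, A., M.\ Russo and J.\ Zhang (2026). Moment ambiguity and the limits of robust stochastic optimization. arXiv:2609.31090.
\item Degen, M., D.\,D.\ Lambrigger and J.\ Segers (2010). Risk concentration and diversification: second-order properties. \emph{Insurance Math.\ Econom.} 46, 541--546.
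\item Denisov, D., D.\ Korshunov and V.\ Wachtel (2012). Tail behaviour of stationary distribution for Markov chains with asymptotically zero drift. arXiv:1208.3066.
\item DeVore, R.\,A., R.\ Howard and C.\ Micchelli (1989). Optimal nonlinear approximation. \emph{Manuscripta Math.} 63, 469--478.
\item Drasin, D.\ and D.\,F.\ Shea (1972). P\'olya peaks and the oscillation of positive functions. \emph{Proc.\ Amer.\ Math.\ Soc.} 34, 403--411.
\item Foss, S.\ and D.\ Korshunov (2007). Lower limits and equivalences for convolution tails. \emph{Ann.\ Probab.} 35, 366--383.
\item Gouri\'eroux, C., J.-P.\ Laurent and O.\ Scaillet (2000). Sensitivity analysis of Values at Risk. \emph{J.\ Empirical Finance} 7, 225--245.
\item Hatcher, A.\ (2002). \emph{Algebraic Topology}. Cambridge University Press.
\item Hern\'andez, L., J.\ Tejero, A.\ Su\'arez and S.\ Carrillo-Men\'endez (2014). Percentiles of sums of heavy-tailed random variables: beyond the single-loss approximation. \emph{Stat.\ Comput.} 24. arXiv:1203.2564.
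\item Kato, T.\ (2017). Theoretical sensitivity analysis for quantitative operational risk management. \emph{Int.\ J.\ Theor.\ Appl.\ Finance} 20. arXiv:1104.0359.
\item Korshunov, D.\ (2011). Moments for stationary Markov chains with asymptotically zero drift. \emph{Siberian Math.\ J.} 52, 655--664.
\item Lamperti, J.\ (1963). Criteria for stochastic processes II: passage-time moments. \emph{J.\ Math.\ Anal.\ Appl.} 7, 127--145.
\item Martin, R.\ and T.\ Wilde (2002). Unsystematic credit risk. \emph{Risk} 15(11), 123--128.
\item Omey, E.\ and E.\ Willekens (1987). Second-order behaviour of distributions subordinate to a distribution with finite mean. \emph{Stochastic Models} 3, 311--342.
\item Veraverbeke, N.\ (1977). Asymptotic behaviour of Wiener--Hopf factors of a random walk. \emph{Stochastic Process.\ Appl.} 5, 27--37.
\end{list}

\end{document}
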